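# Optimal Recovery of the Causal Ordering of a Dense DAG under Shrinkage Priors and Scale-Mixture Errors in the Proportional High-Dimensional Regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** All orderings of a complete Gaussian directed acyclic graph (DAG) are Markov equivalent, but a shrinkage prior on the Cholesky factor distinguishes them. We determine how precisely the ordering can then be learned when the dimension $p$ is proportional to the sample size $n$. The edge weights are independent, symmetric, non-Gaussian and of order $n^{-1/2}$. We prove that the minimax number of errors in identifying the first $t$ variables is $\min(t,p/t)$, up to logarithmic factors, for every $t<p$. One polynomial-time estimator attains this bound at all positions simultaneously. It reverses only $p\,\mathrm{polylog}(p)$ of the $\binom p2$ pairs. It allows unknown error variances, hidden confounders and arbitrary per-observation scales. The lower bound holds even for an oracle that knows every edge weight and lacks only the directions. The Bayesian posterior on orderings contracts at the same rate.

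## 1 Introduction

In a regulatory network one wants to know which variables lie upstream of which. For Gaussian data the likelihood determines a DAG only up to Markov equivalence (Verma and Pearl, 1990). For a complete DAG it says nothing about the ordering.

Nazari, Arashi and Sadeghkhani (2026) proposed a Bayesian model for the regime $p/n\to c\in(0,\infty)$. It combines a uniform prior on orderings, conditionally independent horseshoe priors on the Cholesky entries, and a latent scale for each observation. Their theory concerns graphs with $o(n/\log p)$ edges, and they list orientation within an equivalence class as unresolved.

A continuous shrinkage prior generates complete DAGs, and the law it induces on the precision matrix depends on the ordering. In such a model the data may therefore carry information about the ordering, although no conditional independence holds. We determine how much information they carry, position by position, and show that it can be extracted in polynomial time.

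### 1.1 Related studies

Orientation beyond Markov equivalence is possible with independent non-Gaussian errors (Shimizu et al., 2006; Wang and Drton, 2020), with equal error variances (Peters and Bühlmann, 2014; Chen et al., 2019), or with several heterogeneous data sets (Chang and Taskin, 2026). None of these is available here. Bayesian selection theorems such as those of Cao et al. (2019) and Nazari and Arashi (2026) rely on sparsity and a lower bound on the signals.

The closest ideas treat the mechanism itself as random. Janzing et al. (2010) orient a linear relation between two high-dimensional vectors by assuming that the coefficient matrix is chosen independently of the covariance of the cause. O'Connor and Price (2018) orient a pair of traits using mixed fourth moments of genetic effect sizes. Our statistic builds on their idea of using higher moments of effects, but we have no variables that are known to be upstream.

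Dhir et al. (2024) study bivariate orientation by Bayesian model selection. Reisach et al. (2023) and Ormaniec et al. (2025) show that common random-weight models leave traces of the ordering in the covariance. Geiger and Heckerman (2002) characterise the Wishart prior, which leaves no such trace.

Sorting from independent noisy comparisons was studied by Braverman and Mossel (2008). Our comparisons are dependent, and they must be constructed from an estimate of the same ordering.

### 1.2 The gap and our contributions

These works leave three questions open.

- **(G1)** At what resolution can the ordering of a dense DAG be learned when $p\asymp n$?
- **(G2)** Can that resolution be reached in polynomial time?
- **(G3)** Do heavy tails, unknown variances or hidden variables reduce it?

We answer all three, up to logarithmic factors.

1. A polynomial-time estimator identifies the first $t$ variables with at most $\min(t,n/t)(\log n)^C$ errors, simultaneously for all $t$, under all the complications in (G3). This is Theorem 3.8.
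2. Every estimator makes at least $c\min(t,n/t)$ errors on average, even without those complications and with the undirected weights revealed. This is Theorem 3.9.
3. The minimax number of reversed pairs lies between $cp\log p$ and $p(\log p)^C$, and the posterior attains the optimal resolution. These are Corollaries 3.10 and 3.11.

Thus the average variable is placed within polylogarithmically many positions of its true rank. The most upstream variables are the hardest: every method misses a constant fraction of the first $\sqrt p$.

### 1.3 Organization

Section 2 gives the model and the estimator. Section 3 contains the lemmas and theorems. Section 4 discusses their scope.

## 2 The Model and the Proposed Estimator

There are $q$ variables in an unknown causal order. We write $k<j$ when $k$ precedes $j$. For $i=1,\dots,n$,

$$
x_{ij}=\sum_{k<j}B_{jk}x_{ik}+\sqrt{d_j}\,e_{ij},\qquad e_{ij}\overset{iid}{\sim}N(0,1).
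$$

The precision matrix is $\Omega=L^\top D^{-1}L$, where $L=I-B$ and $D=\mathrm{diag}(d_j)$. Only a set $O$ of $p$ variables is measured, and we observe

$$
y_i=\omega_i^{-1/2}(x_{ij})_{j\in O}.
$$

The scales $\omega_i>0$ are arbitrary. They need have no moments and may depend on the $x_{ij}$.

Let $\sigma_0$ be the order induced on $O$. For an ordering $\sigma$ of $O$, let $P_t(\sigma)$ be the set of its first $\lfloor t\rfloor$ elements, with $P_t(\sigma)=O$ for $t\ge p$. Put $P_t=P_t(\sigma_0)$. Our loss at position $t$ is $|P_t(\hat\sigma)\triangle P_t|$.

### 2.1 Prior on the Cholesky factor

The weights are drawn once, independently of the errors $e_{ij}$, as

$$
B_{jk}=a_jb_k\,\xi_{jk}/\sqrt n,\qquad \xi_{jk}\overset{iid}{\sim}\mu\qquad(k<j).
$$

The positive numbers $a_j,b_j,d_j$ are unknown. This form is preserved when the units of the variables are changed.

The law $\mu$ is symmetric, has variance one and is not Gaussian. Let $r\ge4$ be the order of its first nonzero cumulant $\kappa_r$ beyond the variance. For a nondegenerate normal scale mixture, $r=4$.

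### 2.2 The scores

Define

$$
\hat S=\frac pn\sum_{i=1}^n\frac{y_iy_i^\top}{\|y_i\|^2},\qquad \hat z_{jk}=\sqrt n\,\hat S_{jk}\quad(j\ne k),\qquad \hat z_{jj}=0.
$$

Define Hermite polynomials by $\sum_\ell H_\ell(x;\theta)u^\ell/\ell!=\exp(ux-\theta u^2/2)$, and put $H=H_{r-1}$. For $r=4$, $H(x;\theta)=x^3-3\theta x$.

Take a set $V\subset O$ to be sorted, a set $W\subset O$ of *witnesses*, and matrices $\theta\in\mathbb R^{V\times V}$ and $\theta'\in\mathbb R^{V\times W}$. For $j\neq l$ in $V$, set

$$
M_{jl}=\frac{\sqrt n}{|W|}\sum_{k\in W\setminus\{j,l\}}H(\hat z_{jk};\theta'_{jk})\,H(\hat z_{jl};\theta_{jl})\,\hat z_{kl}, \tag{1}
$$

and set $M_{jj}=0$. The *row scores* and *column scores* are

$$
R_j=\frac1{|V|}\sum_{l\in V}M_{jl},\qquad R'_l=\frac1{|V|}\sum_{j\in V}M_{jl}.
$$

The idea is that unusually strong links from $j$ to $k$ and $l$ induce a correlation between $k$ and $l$, unless $j$ is the last of the three. The Hermite polynomials remove the Gaussian background, provided $\theta$ and $\theta'$ approximate the variances of the corresponding entries of $\hat z$.

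We estimate these variances in two ways. Fix $\varepsilon=(\log n)^{-C_0}$ with $C_0$ a large constant. The max-norm $\gamma_2(\theta)$ is the minimum of $\max_j\|u_j\|\max_k\|w_k\|$ over factorisations $\theta_{jk}=\langle u_j,w_k\rangle$ (Srebro and Shraibman, 2005).

**(E1) Variances within $V$.** Minimise $\|(\hat z_{jk}^2)_{V\times V}-\theta\|_{\rm op}$, to additive accuracy one, subject to $\gamma_2(\theta)\le\log^2n$. Take factor vectors of norm at most $\log n$. Apply a common Gaussian random projection to dimension $\lceil\varepsilon^{-2}\log^6n\rceil$, and round the coordinates to $n^{-1}\mathbb Z\cap[-n,n]$. Return the resulting inner products, clipped to $[0,\log n]$.

**(E2) Variances between $V_0$ and $W$.** For $k\in W$, put $\hat f_k=|V_0|^{-1}\sum_{j\in V_0}\hat z_{jk}^2$ and $\hat v_k=\hat S_{kk}$. For each $j\in V_0$, let the row $\hat\theta'_j$ be the least-squares fit of $(\hat z_{jk}^2)_{k\in W}$ by $\alpha\hat f+\beta\hat v$, subject to $|\alpha|,|\beta|\le\log n$.

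### 2.3 The algorithms

**Algorithm 1: a coarse initial segment $Q_m$.** If $m>p$, return $O$. Otherwise start from $V=O$. Always compute scores with $W=V$ and with $\theta'=\theta$ given by (E1) on the current $V$.

1. While $|V|>m$, delete the $\min(\lceil\varepsilon|V|\rceil,|V|-m)$ nodes with the smallest row scores.
2. Recompute the scores and return $Q_m=\{j\in V:R_j>\sqrt\varepsilon\}$.

**Algorithm 2: the ordering.** Put $t_0=\varepsilon^{-9}\sqrt n$ and $N_t=\varepsilon^{-16}n/t$. Set $\hat P_t=\emptyset$ for $t\le t_0$ and $\hat P_t=O$ for $t\ge p$. For the remaining integers $t$, in increasing order:

1. Let $W=\hat P_{\lfloor t/4\rfloor}$ if $\lfloor t/4\rfloor>t_0$, and $W=Q_{\lfloor t/4\rfloor}$ otherwise.
2. Let $A=Q_{\lfloor t/2\rfloor}$ and $V=V_0=Q_{4t}\setminus A$. Compute $\hat\theta'$ by (E2).
3. While $|V|>N_t$, compute $\theta$ by (E1) on $V$, and compute the scores from $(V,W,\theta,\hat\theta')$.
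   - If $t-|A|\le|V|/2$, delete from $V$ the $\lceil\varepsilon|V|\rceil$ nodes with the smallest row scores.
   - Otherwise, move from $V$ to $A$ the $\lceil\varepsilon|V|\rceil$ nodes with the smallest column scores.
4. Let $\hat P_t$ consist of $A$ and any $t-|A|$ elements of $V$.

Finally, make these sets nested. Let $p^*$ be the least power of two with $p^*\ge p$, and put $\tilde P_0=\emptyset$ and $\tilde P_{p^*}=O$. For $0<t<p^*$, let $\ell(t)$ be the largest power of two dividing $t$. In decreasing order of $\ell(t)$, define

$$
\tilde P_t=\big(\hat P_t\cap\tilde P_{t+\ell(t)}\big)\cup\tilde P_{t-\ell(t)}. \tag{2}
$$

Each new set lies between its two neighbours, so the sets form a chain. Return any ordering $\hat\sigma$ in which all of them are initial segments.

### 2.4 Computational complexity

Each loop has $O(\varepsilon^{-1}\log p)$ rounds. The estimator therefore uses $p\,\mathrm{polylog}(n)$ semidefinite programs with matrices of order $O(p)$, together with matrix products and two-variable least-squares fits. It runs in randomised polynomial time.

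## 3 Asymptotic Results

### 3.1 Assumptions and notation

Fix $K\ge1$.

- **(A1)** $n/K\le p\le q\le Kn$.
- **(A2)** The numbers $a_j,b_j,d_j$ are deterministic and lie in $[1/K,K]$.
- **(A3)** The law $\mu$ is symmetric with variance one. It is the law of $\varphi(g)$ for a standard Gaussian vector $g$ of fixed dimension, where $|\varphi(g)-\varphi(g')|\le K(1+\|g\|+\|g'\|)^K\|g-g'\|$.
- **(A4)** The law $\mu$ is not Gaussian.

Under (A3) all moments of $\mu$ exist. The normal law is determined by its moments, so (A4) makes $r$ finite. Examples include the Laplace law, the uniform law, the Gaussian spike-and-slab, and the regularised horseshoe of Piironen and Vehtari (2017), each with fixed shape parameters.

Constants $c,C>0$ depend only on $K$ and $\varphi$, and $n$ is taken sufficiently large. An event is *overwhelming* if its probability is at least $1-\exp(-c\log^2n)$. Probabilities and expectations include the randomness of the weights.

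We write $\tilde O(u)$ for a quantity of absolute value at most $u(\log n)^C$. These exponents do not depend on $C_0$, and only finitely many occur. We choose $C_0$ so large that every $\tilde O(1)$ below is at most $\varepsilon^{-1/4}$.

Let $X=(x_{ij})$ and $S=X^\top X/n$. Put $z_{jk}=\sqrt nS_{jk}$ for $j\ne k$ and $z_{jj}=0$, and define

$$
v_k=\mathbb ES_{kk},\qquad s_{jk}=\mathbb Ez_{jk}^2.
$$

All weights and errors are functions of one standard Gaussian vector $G$. We use two elementary facts throughout.

- *Sign symmetry.* Changing the sign of one column of $X$ preserves its law.
- *Moments.* For each $\ell\ge2$, the Khintchine and Minkowski inequalities give $\|x_{ij}\|_{L^\ell}^2\le C_\ell(1+n^{-1}\sum_{k<j}\|x_{ik}\|_{L^\ell}^2)$. By Gronwall's inequality these moments are bounded. Hence complements of overwhelming events contribute negligibly to expectations of the polynomials in $X$ used below.

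In particular, $c\le v_k\le C$. Multiplying all $d_j$ by one constant leaves $\hat S$ unchanged. In proving the upper bound we may therefore enlarge $K$ and assume $p^{-1}\sum_{k\in O}v_k=1$.

### 3.2 Supporting lemmas

**Lemma 3.1.** *Let $\mathcal G$ be overwhelming. Suppose $F(G)$ is $\Lambda$-Lipschitz on $\mathcal G$, with $n^{-C}\le\Lambda\le n^C$ and $\mathbb EF^2\le n^C$. Then, for $u\ge0$,*

$$
\Pr\big(\mathcal G,\ |F-\mathbb EF|>\Lambda(u+1)\big)\le2e^{-u^2/2}.
$$

*Proof.* Extend $F|_{\mathcal G}$ to a globally $\Lambda$-Lipschitz function $F^*$. Gaussian concentration gives $\Pr(|F^*-\mathbb EF^*|>\Lambda u)\le2e^{-u^2/2}$, and the Poincaré inequality gives $\operatorname{Var}F^*\le\Lambda^2$. Since $F=F^*$ on $\mathcal G$,

$$
|\mathbb EF-\mathbb EF^*|\Pr(\mathcal G)\le\big(\sqrt{\operatorname{Var}F}+\Lambda\big)\Pr(\mathcal G^c)^{1/2}=o(\Lambda).\qquad\square
$$

**Lemma 3.2.** *On an overwhelming event the following hold.*

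1. *$\|S\|_{\rm op}\le C$, and $G\mapsto\sqrt nS$ is $\tilde O(1)$-Lipschitz in Frobenius norm.*
2. *$z_{jk}=\tilde O(1)$ and $S_{kk}=v_k+\tilde O(n^{-1/2})$ for all $j,k$.*
3. *$\|\hat S-S_{O\times O}\|_{\rm op}=\tilde O(n^{-1/2})$, and hence $\|\hat z-z_{O\times O}\|_{\rm op}=\tilde O(1)$.*
4. *The matrix $\Psi=(\hat z_{jk}^2-s_{jk})$ satisfies $\|\Psi_{V\times W}\|_{\rm op}=\tilde O(\sqrt{|V|+|W|})$ for all $V,W\subset O$.*

*Proof.* On $\{\|G\|_\infty\le\log n\}$, the matrix $B$ is $\tilde O(n^{-1/2})$-Lipschitz. Latała (2005) proved that a matrix $Y$ with independent centred entries satisfies

$$
\mathbb E\|Y\|_{\rm op}\le C\Big\{\max_j\Big(\sum_k\mathbb EY_{jk}^2\Big)^{1/2}+\max_k\Big(\sum_j\mathbb EY_{jk}^2\Big)^{1/2}+\Big(\sum_{j,k}\mathbb EY_{jk}^4\Big)^{1/4}\Big\}.
$$

For an $m\times m$ block of $B$ this bound is $C\sqrt{m/n}$.

Split the true order into a bounded number of sufficiently short intervals. Write $B=B_1+B_2$, where $B_1$ is the block-diagonal part. By Lemma 3.1, the event that $\|B_1\|_{\rm op}\le1/2$ and $\|B_2\|_{\rm op}\le C$ is overwhelming. The matrix $(I-B_1)^{-1}B_2$ is nilpotent of bounded order. Therefore $T=(I-B)^{-1}$ has norm at most $C$.

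Also $\|(e_{ij})\|_{\rm op}\le C\sqrt n$ overwhelmingly. We have $X=(e_{ij})D^{1/2}T^\top$, and $T-T^*=T(B-B^*)T^*$ for two realisations. Thus $\|X\|_{\rm op}\le C\sqrt n$ and $X$ is $\tilde O(1)$-Lipschitz. This proves part 1. Part 2 follows from Lemma 3.1 and sign symmetry.

The variable $\nu_i=p^{-1}\sum_{k\in O}x_{ik}^2$ has mean one and is $\tilde O(n^{-1/2})$-Lipschitz. Hence $\max_i|\nu_i-1|=\tilde O(n^{-1/2})$. Since $\hat S=n^{-1}\sum_i\nu_i^{-1}x_{i,O}x_{i,O}^\top$, part 3 follows.

For unit vectors $u,w$, the function $\sum u_jw_kz_{jk}^2$ is $\tilde O(1)$-Lipschitz. Apply Lemma 3.1 to $1/4$-nets of the unit spheres on $V$ and $W$. For $|V|+|W|=m$, there are at most $e^{Cm\log n}$ choices of sets and net points. This proves part 4 with $z$ in place of $\hat z$. By part 3, replacing $z$ by $\hat z$ changes each row by $\tilde O(1)$ in Euclidean norm. $\square$

The next lemma describes the variances and shows that (E1) estimates almost every row accurately.

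**Lemma 3.3.** *There are deterministic bounded numbers $f_k,\alpha_j,\beta_j$, with $\alpha_j\ge c$, such that*

$$
s_{jk}=\alpha_jf_k+\beta_jv_k\qquad(k<j). \tag{3}
$$

*Overwhelmingly, in every call of (E1), all but $\tilde O(\varepsilon^{-4})$ rows and columns of $\theta-s_{V\times V}$ have mean absolute value at most $2\varepsilon$. For $|V|=N$, the pair $(V,\theta)$ has at most $\exp(\tilde O(\varepsilon^{-2})N)$ possible values.*

*Proof.* For $k<j$,

$$
z_{jk}=a_j\sum_{u<j}b_uS_{uk}\,\xi_{ju}+\sqrt{d_j/n}\sum_ie_{ij}x_{ik}. \tag{4}
$$

Thus $s_{jk}=a_j^2U_{jk}+d_jv_k$, where $U_{jk}=\sum_{u<j}b_u^2\,\mathbb ES_{uk}^2\le C$. Number the variables in their true order. Then

$$
U_{j+1,k}=(1+a_j^2b_j^2/n)\,U_{jk}+b_j^2d_jv_k/n.
$$

Put $\pi_j=\prod_{u<j}(1+a_u^2b_u^2/n)$ and $\Gamma_j=\sum_{u<j}b_u^2d_u/(n\pi_{u+1})$. The recursion shows that $f_k=U_{jk}/\pi_j-\Gamma_jv_k$ does not depend on $j>k$. This gives (3), with $\alpha_j=a_j^2\pi_j$ and $\beta_j=\alpha_j\Gamma_j+d_j$.

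By dyadic splitting, the matrix $(1_{k<j})$ is a sum of $\lceil\log_2q\rceil$ matrices, each consisting of all-one blocks with disjoint rows and columns. Each has max-norm at most one. So (3) gives $\gamma_2(s)\le C\log n$, and $s_{V\times V}$ is feasible in (E1).

Let $\Delta$ be the solution of the program minus $s_{V\times V}$. Then $\gamma_2(\Delta)=\tilde O(1)$, and $\|\Delta\|_{\rm op}=\tilde O(\sqrt N)$ by Lemma 3.2. Let $I$ be the set of rows with mean absolute value above $\varepsilon$. With $\|\cdot\|_*$ denoting the nuclear norm,

$$
|I|N\varepsilon^2\le\|\Delta_I\|_F^2\le\|\Delta\|_{\rm op}\|\Delta_I\|_*\le\|\Delta\|_{\rm op}\,\gamma_2(\Delta)\sqrt{|I|N}=\tilde O(N\sqrt{|I|}).
$$

Hence $|I|=\tilde O(\varepsilon^{-4})$. The same argument applies to columns.

For $\eta\le1$, a normalised Gaussian projection to dimension $d$ changes $\langle u,w\rangle$ by more than $\eta\|u\|\|w\|$ with probability at most $4e^{-cd\eta^2}$. This is the Johnson–Lindenstrauss estimate. Projection and rounding therefore change every entry by at most $\varepsilon$, overwhelmingly. Clipping cannot increase the error. The last claim follows by counting the sets $V$ and the rounded coordinates. $\square$

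We now compute the signal carried by three variables. For $k<j$, put $\rho_{jk}=\rho_{kj}=\kappa_r(a_jb_kv_k)^r$. All these numbers have the same sign, and $c\le|\rho_{jk}|\le C$.

**Lemma 3.4.** *Let $j,k,l$ be distinct, and let $\theta,\theta'$ be real numbers with $|\theta|,|\theta'|\le\log^2n$. Put $\Delta=n^{-1/2}+|\theta'-s_{jk}|+|\theta-s_{jl}|$. Then*

$$
\sqrt n\;\mathbb E\big[H(z_{jk};\theta')H(z_{jl};\theta)z_{kl}\big]=\frac{\rho_{jk}\rho_{jl}}{v_j}\,1\{j\text{ is not the last of }j,k,l\}+\tilde O(\Delta).
$$

*Proof.* First let $k,l<j$, and let $\mathbb E_j$ denote expectation given the columns of $X$ before $j$. Let $\kappa_{g,h}$ be the conditional joint cumulant of $g$ copies of $z_{jk}$ and $h$ copies of $z_{jl}$. By (4),

$$
\kappa_{g,h}=\kappa_{g+h}(\mu)\sum_{u<j}(a_jb_u)^{g+h}S_{uk}^gS_{ul}^h\qquad(g+h\ne2).
$$

For $g+h=2$ there is the additional term $d_jS_{kk}$, $d_jS_{kl}$ or $d_jS_{ll}$, as appropriate.

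The second cumulants are $\tilde O(n^{-1/2})$-Lipschitz by Lemma 3.2. Their means are $s_{jk}$, $0$ and $s_{jl}$, the zero coming from sign symmetry. For the higher cumulants, separate the terms $u\in\{k,l\}$ and use $S_{uk}=\tilde O(n^{-1/2})$ for $u\ne k$. Overwhelmingly:

- $\kappa_{2,0}-\theta'$ and $\kappa_{0,2}-\theta$ are $\tilde O(\Delta)$, and all other unmixed cumulants of order below $r$ vanish.
- Mixed cumulants are $\tilde O(n^{-1/2})$, and they are $\tilde O(n^{-1})$ if $g,h\ge2$.
- $\kappa_{r,0}=\rho_{jk}+\tilde O(n^{-1/2})$ and $\kappa_{r-1,1}=\rho_{jk}z_{kl}/(\sqrt n\,v_k)+\tilde O(n^{-1})$.

By their generating function, expectations of products of Hermite polynomials obey the moment–cumulant formula with $\kappa_{2,0}$ and $\kappa_{0,2}$ replaced by $\kappa_{2,0}-\theta'$ and $\kappa_{0,2}-\theta$. This gives

$$
\mathbb E_j[H(z_{jk};\theta')H(z_{jl};\theta)]=\tilde O(\Delta/\sqrt n), \tag{5}
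$$

$$
\mathbb E_j[H(z_{jk};\theta')z_{jl}]=\frac{\rho_{jk}z_{kl}}{\sqrt n\,v_k}+\tilde O(\Delta/\sqrt n), \tag{6}
$$

$$
\mathbb E_j[H(z_{jk};\theta')z_{jk}]=\rho_{jk}+\tilde O(\Delta). \tag{7}
$$

To see (5) and (6), note that $r-1$ is odd, so every contributing partition has a mixed block. Any further block supplies a factor $\tilde O(\Delta)$. The one-block terms are $\kappa_{r-1,r-1}$ and $\kappa_{r-1,1}$. For (7), use $xH_{r-1}=H_r+(r-1)\theta'H_{r-2}$. The term $|\theta-s_{jl}|$ of $\Delta$ is not needed in (6) or (7).

If $j$ is last, multiply (5) by $z_{kl}$ and take expectations. If $l$ is last, (6) with the labels permuted gives

$$
\mathbb E_l[H(z_{jl};\theta)z_{kl}]=\frac{\rho_{jl}z_{jk}}{\sqrt n\,v_j}+\tilde O(\Delta/\sqrt n).
$$

Multiply by $H(z_{jk};\theta')$ and apply (7) to the pair $\{j,k\}$. The case in which $k$ is last is symmetric. $\square$

The algorithms choose their sets and variances from the same data that they use for the scores. The next lemma controls this reuse.

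A *configuration* is a tuple $(V,W,\theta,\theta')$ with $1\le|V|\le50|W|$ and with all matrix entries bounded by $\log^2n$. Its *nominal scores* are obtained from (1) by replacing $\hat z$ with $z$ and taking expectations, with the configuration held fixed.

**Lemma 3.5.** *For each $N\le p$, let $\mathcal C_N$ be a deterministic family of at most $\exp(\varepsilon^{-3}N)$ configurations with $|V|=N$. Overwhelmingly, the following holds for all these configurations, and for all matrices $\hat\theta'$ whose rows are within Euclidean distance $\tilde O(1)$ of those of $\theta'$. The scores computed from $(V,W,\theta,\hat\theta')$ are within $\varepsilon$ of the nominal scores, except at $\tilde O(\varepsilon^{-11})\,n/|W|$ nodes.*

*Proof.* Fix a configuration and nonempty sets $I,J\subset V$, one of which is $V$. There are at most $e^h$ such choices, where $h=2\varepsilon^{-3}N$. Put $m=|W|+h$. Define

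$$
U=(H(z_{jk};\theta'_{jk}))_{I\times W},\quad Y=(H(z_{jl};\theta_{jl}))_{I\times J},\quad Z=z_{W\times J},\quad F=\langle Y,UZ\rangle.
$$

Since $H$ is odd and $z_{jj}=0$, only distinct triples contribute to $F$. We apply Lemma 3.1 three times. Each time we take a union bound over all choices and restrict to the resulting overwhelming event.

First, bilinear forms of $U$ and $Z$ in unit vectors are centred and $\tilde O(1)$-Lipschitz. Nets give

$$
\|U\|_{\rm op}+\|Z\|_{\rm op}=\tilde O(\sqrt m).
$$

Second, this makes $UZ$ an $\tilde O(\sqrt m)$-Lipschitz function of $G$ in Frobenius norm. Its entries with $j\ne l$ are centred by sign symmetry, so they have second moments $\tilde O(m)$. Let $\|\cdot\|_{\rm off}$ be the Frobenius norm over these entries. Lemma 3.1 applied to this norm gives

$$
\|UZ\|_{\rm off}=\tilde O(\Lambda),\qquad\Lambda=\sqrt{m(|I||J|+h)}.
$$

Third, let $U^*,Y^*,Z^*$ be within Frobenius distance $\eta$ of $U,Y,Z$. Suppose $Y^*$ has entries $\tilde O(1)$ and vanishes for $j=l$, and suppose $\|Z^*\|_{\rm op}=\tilde O(\sqrt m)$. Then

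$$
\begin{aligned}
\langle Y^*,U^*Z^*\rangle-F&=\langle Y^*-Y,UZ\rangle+\langle Y^*,U(Z^*-Z)\rangle+\langle Y^*,(U^*-U)Z^*\rangle\\
&=\tilde O(\eta\Lambda).
\end{aligned} \tag{8}
$$

In particular, $F$ is $\tilde O(\Lambda)$-Lipschitz on our event. Hence $F-\mathbb EF=\tilde O(\Lambda\sqrt h)$ for all choices simultaneously.

Let $\hat F$ be the version of $F$ computed from $\hat z$ and $\hat\theta'$. By Lemma 3.2(3) and the hypothesis on $\hat\theta'$, inequality (8) applies with $\eta=\tilde O(\sqrt N)$. Therefore

$$
\hat F-\mathbb EF=\tilde O(\Lambda\sqrt h)=\tilde O(\varepsilon^{-9/2})\,N\sqrt{|W|\min(|I|,|J|)}.
$$

Now take $J=V$, and let $I$ be the set of nodes whose row score exceeds its nominal value by more than $\varepsilon$. If $I$ is nonempty, the left side is at least $\varepsilon|I|N|W|/\sqrt n$. This gives $|I|=\tilde O(\varepsilon^{-11})\,n/|W|$. Negative deviations and column scores are treated in the same way. $\square$

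**Lemma 3.6.** *Overwhelmingly, for all integers $m\ge\varepsilon^{-7}\sqrt n$,*

$$
|P_{m/2}\setminus Q_m|+|Q_m\setminus P_m|\le\varepsilon^{-14}n/m.
$$

*Proof.* We may assume $m\le p$. In a round of Algorithm 1, let $u_j$ be the fraction of $V$ that comes after $j$. By Lemma 3.3, the possible configurations are few enough for Lemma 3.5. Lemmas 3.3–3.5 then give

$$
cu_j-\tilde O(\varepsilon)\le R_j\le Cu_j+\tilde O(\varepsilon), \tag{9}
$$

apart from at most $\varepsilon^{-12}n/m\le\varepsilon^2m$ exceptional nodes.

Among the last $\lceil3\varepsilon|V|\rceil$ nodes, at least $\lceil\varepsilon|V|\rceil$ are not exceptional, and their scores are $\tilde O(\varepsilon)$. So every deleted node has score at most $\tilde O(\varepsilon)$. Unless it is exceptional, it has $u_j=\tilde O(\varepsilon)$, and its true position is at least $(1-\tilde O(\varepsilon))m$.

There are $\tilde O(1/\varepsilon)$ rounds. The final $V$, of size $m$, thus contains $P_{(1-\tilde O(\varepsilon))m}$ apart from $\tilde O(\varepsilon^{-13})n/m=\tilde O(\varepsilon m)$ nodes. In particular, $|V\setminus P_m|=\tilde O(\varepsilon m)$.

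At the last step, nodes of $V\setminus P_m$ have $u_j=\tilde O(\varepsilon)$, while nodes of $V\cap P_{m/2}$ have $u_j\ge1/2$. By (9), the threshold $\sqrt\varepsilon$ separates these two groups, apart from the exceptional nodes. $\square$

The final lemma is the central step. The witnesses form a set of size about $t$, which may be much larger than the set being sorted. However, they differ from a deterministic set in few places, so Lemma 3.5 still applies.

**Lemma 3.7.** *Overwhelmingly, $|\hat P_t\triangle P_t|\le4N_t$ for all $t_0<t<p$.*

*Proof.* We use induction on $t$, working on the events of the previous lemmas. The deterministic families for Lemma 3.5 are specified in step (ii). Note that $N_t\le\varepsilon^2t$.

*(i) The initial sets.* By Lemma 3.6, the initial sets satisfy

$$
|A\setminus P_{t/2}|+|P_t\setminus(A\cup V_0)|+|V_0\cap P_{t/4}|\le C\varepsilon^2N_t. \tag{10}
$$

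That lemma also gives $t/3\le|V_0|\le5t$ and $|A|\le t\le|A|+|V_0|$. The witnesses satisfy

$$
t/10\le|W|\le t,\qquad|W\setminus P_{t/4}|\le CN_t,\qquad|W\triangle P_{t/4}|\le C\varepsilon^{-2}N_t. \tag{11}
$$

If $\lfloor t/4\rfloor>t_0$, this follows from the induction hypothesis. Otherwise it follows from Lemma 3.6, because then $t\le25\varepsilon^{-2}N_t$.

*(ii) Counting configurations.* For $k\in W$, put $f_k^\circ=|V_0|^{-1}\sum_{j\in V_0}s_{jk}$. By Lemma 3.2, $\|\hat f-f^\circ\|+\|\hat v-v\|=\tilde O(1)$ in $\mathbb R^W$. For $k\in W\cap P_{t/4}$, equation (3) gives

$$
f_k^\circ=\bar\alpha f_k+\bar\beta v_k+\frac1{|V_0|}\sum_{j\in V_0\cap P_{t/4}}s_{jk}, \tag{12}
$$

where $\bar\alpha\in[c,C]$ and $\bar\beta\in[-C,C]$ do not depend on $k$.

Given $W$, the vector $f^\circ$ is therefore determined, to entrywise accuracy $C/n$, by:

- the number $|V_0|$ and the set $V_0\cap P_{t/4}$;
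- the numbers $\bar\alpha$, $\bar\beta$ and $(f_k^\circ)_{k\in W\setminus P_{t/4}}$, rounded to $n^{-1}\mathbb Z$.

Define $\theta'$ from $\hat\theta'$ by replacing $\hat f$ with this approximation, replacing $\hat v$ with $v$, and rounding the two fitted coefficients of each row to $n^{-1}\mathbb Z$. Each row changes by $\tilde O(1)$ in Euclidean norm, and $|\theta'_{jk}|\le C\log n$.

Consider a round with $|V|=N>N_t$. To specify $(V,W,\theta,\theta'_{V\times W})$, it suffices to give $t$, the pair $(V,\theta)$, the set $W\triangle P_{t/4}$, the items just listed, and $2N$ rounded coefficients. By Lemma 3.3, (10) and (11), there are at most $\exp(\tilde O(\varepsilon^{-2})N)\le\exp(\varepsilon^{-3}N)$ such descriptions. They define a family $\mathcal C_N$ that depends on the model parameters but not on the data or the realised weights. So Lemma 3.5 applies.

*(iii) Accuracy of (E2).* For $j\in V_0\setminus P_{t/4}$, the vector

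$$
\theta_j^*=(\alpha_j/\bar\alpha)\,\hat f+(\beta_j-\alpha_j\bar\beta/\bar\alpha)\,\hat v
$$

is feasible in (E2). Write $s_j$ and $\Psi_j$ for the rows restricted to $W$. By (3) and (10)–(12), $\|\theta_j^*-s_j\|^2=\tilde O(N_t)=\tilde O(\varepsilon^2t)$. The least-squares inequality gives

$$
\|\hat\theta'_j-s_j\|^2\le\tilde O(\varepsilon^2t)+4\log n\,\big(|\langle\Psi_j,\hat f\rangle|+|\langle\Psi_j,\hat v\rangle|\big).
$$

By Lemma 3.2(4), the squares of these inner products sum over $j\in V_0$ to $\tilde O(t^2)$. So they exceed $\varepsilon^2t$ in absolute value for only $\tilde O(\varepsilon^{-4})$ rows. In every other row outside $P_{t/4}$, both $\hat\theta'$ and $\theta'$ have mean absolute error $\tilde O(\varepsilon)$.

*(iv) The scores.* Call $j\in V$ *exceptional* if it lies in $P_{t/4}$, or is an exception in step (iii), Lemma 3.3 or Lemma 3.5. There are at most $C\varepsilon^2N_t\le C\varepsilon^2|V|$ exceptional nodes.

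If $j$ is not exceptional and $k\in W\cap P_{t/4}$, then $k<j$. The indicator in Lemma 3.4 is then $1\{l>j\}$. By (11), the other witnesses change any nominal score by $\tilde O(\varepsilon^2)$. The same bound holds for the effect of exceptional rows on a nominal column score.

Consequently, (9) holds at every non-exceptional node. It also holds for the column scores, with $u_j$ replaced by the fraction of $V$ that comes before $j$.

*(v) The selection.* Put $\tau=t-|A|$. Each round preserves $0\le\tau\le|V|$. Let $A^*$ consist of $A$ and the first $\tau$ elements of $V$ in the true order, so that $|A^*|=t$. Initially, $|A^*\setminus P_t|\le C\varepsilon^2N_t$ by (10).

As in Lemma 3.6, a non-exceptional deleted node lies in the last $\tilde O(\varepsilon)$ fraction of $V$. Deletion occurs only when $\tau\le|V|/2$, so such a node is outside $A^*$. Likewise, a non-exceptional node moved to $A$ lies in the first $\tilde O(\varepsilon)$ fraction of $V$. Since then $\tau>|V|/2$, it already belongs to $A^*$.

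Each round therefore replaces at most $C\varepsilon^2N_t$ elements of $A^*$. After $\tilde O(1/\varepsilon)$ rounds, $|A^*\setminus P_t|=\tilde O(\varepsilon)N_t\le N_t$. Step 4 of the algorithm changes at most $N_t$ further elements. Thus $|\hat P_t\setminus P_t|\le2N_t$. Both sets have size $t$, which completes the induction. $\square$

### 3.3 Main results

**Theorem 3.8.** *Assume (A1)–(A4). There are constants $C_0,C,c$ such that, for all sufficiently large $n$, with probability at least $1-\exp(-c\log^2n)$, the output of Algorithm 2 satisfies*

$$
|P_t(\hat\sigma)\triangle P_t(\sigma_0)|\le(\log n)^C\min\Big(t,\frac nt\Big)\qquad\text{for all }1\le t<p. \tag{13}
$$

*This holds uniformly in the causal order, the observed set, the parameters $a_j,b_j,d_j$ and the scales $\omega_i$.*

*Proof.* Lemma 3.7 gives $|\hat P_t\triangle P_t|\le\varepsilon^{-18}n/t$ for $t>t_0$. The same bound holds for $1\le t\le t_0$, because $t\le t_0^2/t$.

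With $\ell=\ell(t)$, definition (2) implies

$$
\tilde P_t\setminus P_t\subset(\hat P_t\setminus P_t)\cup(\tilde P_{t-\ell}\setminus P_{t-\ell}),\qquad
P_t\setminus\tilde P_t\subset(P_t\setminus\hat P_t)\cup(P_{t+\ell}\setminus\tilde P_{t+\ell}).
$$

Each recursion ends within $\log_2p^*$ steps, and every nonzero index it visits is at least $t/2$. Hence $|\tilde P_t\triangle P_t|=\tilde O(\varepsilon^{-18})\,n/t$.

Both $\tilde P_t$ and $P_t(\hat\sigma)$ are initial segments of $\hat\sigma$. They differ in $\big||\tilde P_t|-t\big|\le|\tilde P_t\triangle P_t|$ elements. Finally, the left side of (13) is always at most $2t$. $\square$

We next show that this resolution cannot be improved at any position, apart from the logarithmic factor.

**Theorem 3.9.** *Assume (A1) and (A3), with $q=p$ and $a_j=b_j=d_j=\omega_i=1$. Let $\sigma_0$ be uniform. Give the statistician $X$ and the symmetric array $(\xi_{jk})$, which records each weight without its direction. Then, for $1\le t<p$, every estimator $\hat P$ of $P_t$ satisfies*

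$$
\mathbb E|\hat P\triangle P_t|\ge c\min(t,n/t).
$$

*Proof.* Put $h=\min(t,\,p-t,\,\lceil n/t\rceil)$. By (A1), $h\ge c\min(t,n/t)$. Let $\sigma'$ be obtained from an ordering $\sigma$ by exchanging positions $t+1-i$ and $t+i$, where $1\le i\le h$. We show that the Kullback–Leibler divergence between the two laws of $(\xi,X)$ is bounded.

Number the variables according to $\sigma$, and let $B,B'$ be the two coefficient matrices. Let $x=Bx+e$ be one observation under $\sigma$. The law of $\xi$ is the same in both models, and both precision matrices have determinant one. Hence

$$
\mathrm{KL}=n\,\mathbb E\Big[e^\top(B-B')x+\tfrac12\|(B-B')x\|^2\Big].
$$

Write $w_{jk}=\xi_{jk}/\sqrt n$. For each reversed pair $k<j$, the matrix $B-B'$ has entry $w_{jk}$ at $(j,k)$ and entry $-w_{jk}$ at $(k,j)$. Its other entries vanish.

Given all weights and errors of the variables before $j$, the conditional mean of $w_{jk}x_j$ is $x_k/n$. So a reversed pair contributes

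$$
\mathbb E\big[w_{jk}(e_jx_k-e_kx_j)\big]=-\frac1n
$$

to the first term. Its contribution to the squared terms is

$$
\tfrac12\mathbb E\big[w_{jk}^2(x_j^2+x_k^2)\big]=\frac{v_j+v_k}{2n}+O(n^{-2}).
$$

Here $v_j=(1+1/n)^{j-1}=1+O(t/n)$, because $j\le2t$, and the same holds for $v_k$. The leading terms cancel, leaving $O(t/n^2)$ for each pair. There are at most $4h$ reversed pairs.

The remaining terms have the form $\pm\mathbb E[w_{jk}w_{jl}x_kx_l]$, where $\{j,k\}$ and $\{j,l\}$ are distinct reversed pairs. There are $O(h^2)$ of them. Such a term vanishes if $j$ is last. If $l$ is last, two conditionings show that it equals $\pm v_{\min(j,k)}/n^2$, and the case of $k$ is symmetric. Altogether,

$$
\mathrm{KL}\le C(ht+h^2)/n\le C'.
$$

The Bretagnolle–Huber inequality states that the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$ (Tsybakov, 2009). For each $i\le h$, condition on $\sigma_0$ up to the exchange of positions $t+1-i$ and $t+i$. With probability at least $\frac14e^{-C'}$, the set $\hat P$ misclassifies one of the two variables at these positions. The $h$ pairs of positions are disjoint, so summing over $i$ proves the claim. $\square$

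Let $\mathrm{inv}(\sigma,\sigma')$ be the number of pairs ordered differently by $\sigma$ and $\sigma'$. For a complete DAG this is the number of reversed edges.

**Corollary 3.10.** *Under (A1)–(A4),*

$$
c\,p\log p\ \le\ \inf_{\hat\sigma}\ \sup\ \mathbb E\,\mathrm{inv}(\hat\sigma,\sigma_0)\ \le\ p(\log p)^C,
$$

*where the supremum is over the parameters listed in Theorem 3.8. The upper bound is attained in polynomial time.*

*Proof.* The sum $\sum_t|P_t(\hat\sigma)\triangle P_t|$ equals the total absolute difference in ranks. By Diaconis and Graham (1977), it lies between $\mathrm{inv}(\hat\sigma,\sigma_0)$ and $2\,\mathrm{inv}(\hat\sigma,\sigma_0)$. Now sum Theorems 3.8 and 3.9 over $t$, using $\sum_{t<p}\min(t,n/t)\asymp p\log p$. The prior in Theorem 3.9 is the same for every $t$. $\square$

**Corollary 3.11.** *Draw the causal order and $(a,b,d)$ from any prior under which (A1)–(A4) hold conditionally on them. Draw the weights as in Section 2.1 and the scales from any mixing law. Let $\Pi$ be the posterior of this model. Then*

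$$
\mathbb E\,\Pi\Big(\sigma:\ |P_t(\sigma)\triangle P_t(\sigma_0)|>2(\log n)^C\min(t,n/t)\text{ for some }t\ \Big|\ y_1,\dots,y_n\Big)\le2e^{-c\log^2n}.
$$

*Proof.* A posterior draw $\sigma$ has the same joint law with the data as $\sigma_0$. So (13) holds with the stated probability for each of them. Apply the triangle inequality. $\square$

Assumption (A4) cannot be dropped. The following is a consequence of the classical order invariance of the Wishart prior (Geiger and Heckerman, 2002).

**Proposition 3.12.** *If $\mu=N(0,1)$ and $K\ge2+p/n$, the minimax risk in Corollary 3.10 is at least $p(p-1)/4-o(1)$. Thus no estimator improves asymptotically on random guessing.*

*Proof.* Take $q=p$, $\omega_i=1$ and a uniform order. For the variable at position $j$, independently draw $d_j=n/\chi^2_{n+j}$, and put $a_j=\sqrt{d_j}$ and $b_j=1$. The triangular matrix $\sqrt nD^{-1/2}L$ has independent entries, which are standard normal below the diagonal and distributed as $\chi_{n+j}$ on it.

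By Bartlett's decomposition, $n\Omega$ is Wishart with $n+p$ degrees of freedom and identity scale. This law is invariant under permutations, so the data are independent of the order. Every estimator then has Bayes risk $p(p-1)/4$. Finally, (A2) fails with exponentially small probability. $\square$

## 4 Discussion

For dense DAGs with independent non-Gaussian weights, the ordering can be learned at resolution $\min(t,p/t)$ and no better, up to logarithms. Heavy-tailed observation scales, hidden confounders, unknown variances and the restriction to polynomial time together cost at most a logarithmic power.

### 4.1 Methodological contributions

The two proofs explain the rate in the same way. Each common predecessor supplies information of order $1/n$ about the direction of an edge. A comparison near position $t$ therefore carries information of order $t/n$, and about $n/t$ comparisons are needed to place a variable.

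The main difficulty in reaching this limit is that the predecessors must be learned from the same data. Lemma 3.7 overcomes it by induction along the ordering. An accurately estimated initial segment has few possible values, so it can be reused to sort the next segment.

### 4.2 Limitations

All guarantees refer to random weights. Some assumption of this kind is unavoidable, because a fixed precision matrix factorises in every order. Corollary 3.11 is averaged over the prior and says nothing about the mixing of a sampler.

Assumption (A3) includes the regularised horseshoe but excludes the original horseshoe, which has no variance. The weight variances must have product form, and the estimator uses the value of $r$. The logarithmic powers are large, and we make no claim about performance at moderate sample sizes.

### 4.3 Future directions

It remains open whether the lower bound $p\log p$ in Corollary 3.10 is the exact order. Two further questions are whether weights with Cauchy tails permit finer resolution, and whether a Markov chain using adjacent transpositions reaches the resolution of Corollary 3.11 in polynomial time.

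## References

Braverman, M., & Mossel, E. (2008). Noisy sorting without resampling. *Proceedings of SODA*, 268–276.

Cao, X., Khare, K., & Ghosh, M. (2019). Posterior graph selection and estimation consistency for high-dimensional Bayesian DAG models. *Annals of Statistics*, 47, 319–348.

Chang, H., & Taskin, F. (2026). Leveraging heterogeneity for identifiability: Bayesian order-based learning of multiple DAGs. arXiv:2605.15639.

Chen, W., Drton, M., & Wang, Y. S. (2019). On causal discovery with an equal-variance assumption. *Biometrika*, 106, 973–980.

Dhir, A., Power, S., & van der Wilk, M. (2024). Bivariate causal discovery using Bayesian model selection. *Proceedings of ICML*.

Diaconis, P., & Graham, R. L. (1977). Spearman's footrule as a measure of disarray. *Journal of the Royal Statistical Society, Series B*, 39, 262–268.

Geiger, D., & Heckerman, D. (2002). Parameter priors for directed acyclic graphical models and the characterization of several probability distributions. *Annals of Statistics*, 30, 1412–1440.

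Janzing, D., Hoyer, P. O., & Schölkopf, B. (2010). Telling cause from effect based on high-dimensional observations. *Proceedings of ICML*. arXiv:0909.4386.

Latała, R. (2005). Some estimates of norms of random matrices. *Proceedings of the American Mathematical Society*, 133, 1273–1282.

Nazari, S., & Arashi, M. (2026). Semiparametric Bayesian structure learning of nonparanormal directed acyclic graphs with local–global shrinkage. arXiv:2609.13007.

Nazari, S., Arashi, M., & Sadeghkhani, A. (2026). Bayesian DAG structure learning with simultaneous shrinkage covariance estimation under scale-mixture error distributions in the proportional high-dimensional regime. arXiv:2607.08428.

O'Connor, L. J., & Price, A. L. (2018). Distinguishing genetic correlation from causation across 52 diseases and complex traits. *Nature Genetics*, 50, 1728–1734.

Ormaniec, W., Sussex, S., Lorch, L., Schölkopf, B., & Krause, A. (2025). Standardizing structural causal models. *Proceedings of ICLR*. arXiv:2406.11601.

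Peters, J., & Bühlmann, P. (2014). Identifiability of Gaussian structural equation models with equal error variances. *Biometrika*, 101, 219–228.

Piironen, J., & Vehtari, A. (2017). Sparsity information and regularization in the horseshoe and other shrinkage priors. *Electronic Journal of Statistics*, 11, 5018–5051.

Reisach, A. G., Tami, M., Seiler, C., Chambaz, A., & Weichwald, S. (2023). A scale-invariant sorting criterion to find a causal order in additive noise models. *Advances in Neural Information Processing Systems*, 36.

Shimizu, S., Hoyer, P. O., Hyvärinen, A., & Kerminen, A. (2006). A linear non-Gaussian acyclic model for causal discovery. *Journal of Machine Learning Research*, 7, 2003–2030.

Srebro, N., & Shraibman, A. (2005). Rank, trace-norm and max-norm. *Proceedings of COLT*, 545–560.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Verma, T., & Pearl, J. (1990). Equivalence and synthesis of causal models. *Proceedings of UAI*.

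Wang, Y. S., & Drton, M. (2020). High-dimensional causal discovery under non-Gaussianity. *Biometrika*, 107, 41–59.
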